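# Optimal error bounds for integral smoothing of semi-infinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral entropy function smooths the value function of a semi-infinite constraint with an error of order $\ln\rho/\rho$ and a gradient Lipschitz constant of order $\rho$. We determine how far this can be improved by functions of integral type, whose values depend only on the distribution of the constraint function over the index set $Y\subset\mathbb R^m$. We normalize the gradient of the constraint in the decision variable to have norm at most one, and measure the error by its oscillation. With Lipschitz constant $\rho$, the optimal worst-case error is $(c+o(1))\ln\rho/\rho$. For $C^\infty$ constraints, $c=(m+1)/2$ on a smooth body with $m\ge2$, and $c=m-\frac12$ on a polytope. For $C^1$ constraints that are $C^2$ in the decision variable, $c=m$ on both. The integral entropy function attains these constants except for $C^\infty$ constraints on polytopes, where we construct a better function. Each lower bound comes from a single constraint in two decision variables and requires no convexity or monotonicity of the smoothing. On an interval, monotone smoothing functions need the logarithm even for a linear constraint with quadratic coefficients, and they cannot attain the constant $\frac12$.

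**Key Words.** Semi-infinite programming, value function, integral entropy function, smoothing function, lower bound, equimeasurable functions.

**2020 Mathematics Subject Classification.** 90C34, 65K05, 41A44.

## 1 Introduction

We consider the semi-infinite programming problem

$$
\text{(SIP)}\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0,\quad\forall y\in Y,
$$

where $X\subset\mathbb R^n$ is compact and convex, $Y\subset\mathbb R^m$ is compact, and both sets have nonempty interior. The constraints are equivalent to $V(x)\le0$, where $V(x):=\max_{y\in Y}g(x,y)$ is usually nonsmooth. Xu, Wu and Ye [14], following Lin, Xu and Ye [7], replace $V$ by the integral entropy function

$$
\gamma_\rho(x):=\rho^{-1}\ln\int_Y\exp[\rho g(x,y)]\,dy
$$

and apply a projected gradient method. Global maximization over $Y$ is thereby replaced by integration. Entropic regularization of continuous maxima appears earlier in [6, 12], and related integral methods are studied in [1, 2, 8].

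The efficiency of a smoothing method depends on the approximation error and on the Lipschitz constant of the gradient [3, 9]. For $\gamma_\rho$ the latter is $O(\rho)$. When $Y$ is an interval, the error bound in [14, Proposition 3.2] has leading term $\ln\rho/\rho$, and this bound enters the estimates for optimal values in that paper. Convolution of $V$ with a smooth kernel gives Lipschitz constant $\rho$ and error $O(1/\rho)$, but it requires the values of $V$. We ask whether a better use of integrals can remove the logarithm or lower its coefficient. One could replace the exponential by a power, take quotients of integrals, or extrapolate from several values of $\rho$.

The closest lower bounds that we know concern the maximum of $N$ numbers in the maximum norm. Epasto et al. [5] proved that a factor of order $\ln N$ is necessary. Samakhoana and Grimmer [10] proved that a convex overestimate with 1-Lipschitz gradient has error at least about $0.8145\ln N$, whereas log-sum-exp has error $\ln N$. These results allow the $N$ entries to vary independently. They do not apply to one fixed constraint in a fixed number of variables, for which convolution shows that no such general bound holds.

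In this paper we answer the question for all smoothing functions *of integral type*. These are the arbitrary functions of the whole sequence $\gamma_1(x),\gamma_2(x),\dots$. Assume that $\|\nabla_xg\|\le1$ and that $\nabla^2_{xx}g$ is continuous. For gradient Lipschitz constant $(1+o(1))\rho$, we obtain the following worst-case coefficients of $\ln\rho/\rho$ in the oscillation of the error.

| Index set | Constraint | Integral entropy function | Optimal |
|---|---|---|---|
| smooth body or polytope | $C^1$ | $m$ | $m$ |
| smooth body, $m\ge2$ | $C^\infty$ | $(m+1)/2$ | $(m+1)/2$ |
| polytope | $C^\infty$ | $m$ | $m-1/2$ |

On $Y=[0,1]$, the index set in all the examples of [14], the coefficient 1 is therefore optimal for $C^1$ data. For $C^\infty$ data it can be halved, and no further reduction is possible.

Our lower bound uses a random walk, as in the regret bounds of [4], whose relevance to smoothing is noted in [10]. The integer halving process is borrowed from liar games [13]. The main difficulty is to realize this walk by exactly equimeasurable functions that are small with all their derivatives. We do so by pairing each peak with a lower and much broader one, so that the distribution of the pair depends affinely on the weight of the first peak.

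Section 2 contains the definitions and the bounds for $\gamma_\rho$. Section 3 proves the lower bounds. Section 4 constructs the improved function on polytopes and collects the optimal constants. Section 5 treats monotone smoothing functions and gives two polynomial examples.

We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for an open ball, $|A|$ for the Lebesgue measure of a set, and $s_+:=\max\{s,0\}$. The Lipschitz constant of $\nabla W$ on $X$ is $\operatorname{Lip}(\nabla W)$. A *smooth body* is a compact $m$-dimensional $C^\infty$ submanifold of $\mathbb R^m$ with boundary. Polytopes are convex and have nonempty interior.

## 2 Smoothing functions of integral type

Fix $Y$. Let $\mathcal G^1$ be the class of constraints $g$, each given with its dimension $n$ and its set $X$, such that $g$ is $C^1$, $\nabla^2_{xx}g$ is continuous, and $\|\nabla_xg\|\le1$ on $X\times Y$. Let $\mathcal G^\infty$ consist of the $C^\infty$ members of $\mathcal G^1$. Define

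$$
D_x(t):=|\{y\in Y:g(x,y)>t\}|,\qquad t\in\mathbb R .
$$

Two functions on $Y$ are *equimeasurable* if they have the same distribution function.

**Definition 2.1** *A function $W:X\to\mathbb R$ is of integral type if $D_x=D_{x'}$ implies $W(x)=W(x')$.*

Any function of any family of integrals $\int_Y\phi(g(x,y))\,dy$ is of integral type. By the Weierstrass theorem in the variable $e^t$, the numbers $\gamma_1(x),\gamma_2(x),\dots$ determine $D_x$. So Definition 2.1 agrees with the description in Section 1. The formula for $W$ is allowed to depend on $g$.

**Definition 2.2** *The error of $W$ and the optimal error for $g$ are*

$$
E(W):=\sup_X(W-V)-\inf_X(W-V),
$$
$$
e_g(\rho):=\inf\{E(W):W\text{ is }C^1\text{ and of integral type},\ \operatorname{Lip}(\nabla W)\le\rho\}.
$$

After a constant is added to $W$, we have $V\le W\le V+E(W)$. The constraint $W(x)\le0$ then implies feasibility for (SIP), and it holds whenever $V(x)\le-E(W)$.

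The following estimates are of standard Laplace type.

**Proposition 2.1** *Let $Y$ be a smooth body or a polytope and let $g\in\mathcal G^1$. Then $\operatorname{Lip}(\nabla\gamma_\rho)\le\rho+O(1)$ and, uniformly on $X$,*

$$
-m\frac{\ln\rho}{\rho}-O(\rho^{-1})\le\gamma_\rho-V\le\frac{\ln|Y|}{\rho}.\tag{2.1}
$$

*If $Y$ is a smooth body and $g\in\mathcal G^\infty$, then $m$ can be replaced by $(m+1)/2$.*

**Proof.** For the probability density on $Y$ proportional to $\exp[\rho g(x,\cdot)]$,

$$
\nabla^2\gamma_\rho=\mathbb E[\nabla^2_{xx}g]+\rho\operatorname{Cov}(\nabla_xg).
$$

The covariance has norm at most one, which proves the first assertion. The upper bound in (2.1) follows from $g\le V$. If $g(x,\cdot)\ge b$ on a subset of $Y$ of measure at least $c\rho^{-\alpha}$, then

$$
\gamma_\rho(x)\ge b-\alpha\frac{\ln\rho}{\rho}+\frac{\ln c}{\rho}.\tag{2.2}
$$

Let $\bar y$ maximize $g(x,\cdot)$. Applying (2.2) to $Y\cap B(\bar y,1/\rho)$ gives the lower bound.

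Now let $Y$ and $g$ be smooth. If $\bar y$ is interior, then $\nabla_yg(x,\bar y)=0$ and we use $Y\cap B(\bar y,\rho^{-1/2})$. Otherwise this gradient is normal to the boundary. We then use the cap of height $1/\rho$ at $\bar y$ of an inner tangent ball of fixed radius. Its diameter is $O(\rho^{-1/2})$ and its measure has order $\rho^{-(m+1)/2}$. On either set $g(x,\cdot)\ge V(x)-O(1/\rho)$. ■

On a polytope, the coefficient $m$ is exact for $\gamma_\rho$ even with smooth data. Take $X=[0,1]$ and $g(x,y)=x\,\theta^Ty$, where $\|\theta\|=1$ and $\theta^Ty$ is maximized at only one vertex. Then $\gamma_\rho-V$ is $O(1/\rho)$ at $x=0$ and $-m\ln\rho/\rho+O(1/\rho)$ at $x=1$. In particular, the coefficient 1 in [14, Proposition 3.2] does not hold in general when $m\ge2$.

## 3 Lower bounds

**Definition 3.1** *Let $1\le d\le m$. We say that $Y$ has a face of dimension $d$ if there is a volume-preserving $C^\infty$ chart in which $Y$ coincides near the origin with $M=\mathbb R^d\times K$. Here $K\subset\mathbb R^{m-d}$ is a closed convex pointed cone with nonempty interior, and $M=\mathbb R^m$ if $d=m$.*

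A smooth body with $m\ge2$ has a face of dimension $m-1$, since a shear flattens its boundary locally. A polytope has a face of dimension 1 at each relative interior point of an edge. For an interval, this edge is $Y$ itself.

Write $z=(z',z'')\in\mathbb R^d\times\mathbb R^{m-d}$, choose $\xi$ with $\xi^Tz''\ge\|z''\|$ on $K$, and put

$$
q(z):=\|z'\|^2+\xi^Tz'',\qquad \alpha:=m-d/2.
$$

By scaling, there is $c_q>0$ such that

$$
|\{z\in M:q(z)<t\}|=c_q\,t^\alpha,\qquad t\ge0.\tag{3.1}
$$

In this section $L$ is a large parameter, which will be close to $\ln\rho$, and

$$
S:=\exp(L-\sqrt L).
$$

The symbol $L^{O(1)}$ denotes a bound $CL^C$, where $C$ depends only on $Y$, the chart and the order of the derivative being estimated. Fix $\chi\in C^\infty(\mathbb R)$ equal to 1 on $(-\infty,5]$ and to 0 on $[6,\infty)$. Define

$$
p(s):=s_+^\alpha\chi(s),\qquad
F_0(s):=\begin{cases}L^{m+1}(\ln(s/2))^\alpha,&s>2,\\0,&s\le2.\end{cases}
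$$

We call $(w,a)$ *admissible* if $|a|\le1$ and $w\in\{0\}\cup[S^{-\alpha},10^{-\alpha}]$.

The first lemma gives the depth profiles of a peak of weight $w$ and of its broad companion. Its estimates are uniform in $\alpha\in[\frac12,m]$.

**Lemma 3.1** *Let $L$ be large and let $(w,a)$ be admissible with $w>0$. For $i=1,2$ there are $t_i\in(0,L^{2m+3}]$ and strictly increasing $C^\infty$ functions $\beta_i$ on $(-\infty,t_i]$ with the following properties.*

(1) *We have $\beta_1(0)=-a$, $\beta_2(0)=2$ and $\beta_i(t_i)=S$. Each derivative of $\beta_i$ of positive order is bounded by $SL^{O(1)}$.*

(2) *Put $F_i(s):=(\beta_i^{-1}(s))^\alpha$ for $\beta_i(0)\le s\le S$, and $F_i(s):=0$ for $s<\beta_i(0)$. Then*

$$
F_1(s)+F_2(s)=F_0(s)+w\,p(s+a),\qquad s\le S.\tag{3.2}
$$

*For $w=0$ the same holds with $\beta_1$ omitted and $F_1:=0$.*

**Proof.** Fix a smooth function $\phi$ with $\phi'>0$, $\phi(t)=t$ for $t\le1$, and $\phi(t)=e^t$ for $t\ge2$. Let $\kappa:=w^{-1/\alpha}\in[10,S]$ and

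$$
\beta_1(t):=\kappa\phi(t)-a.
$$

Then $t_1\le L$. Each derivative of $\beta_1$ is $O(\kappa)$ for $t\le2$ and at most $S+1$ for $2\le t\le t_1$.

Define $F_2$ by (3.2). For $s\le4$ we have $F_1(s)=w(s+a)_+^\alpha=wp(s+a)$, and so $F_2(s)=F_0(s)$.

For $3\le s\le S$ we use the variable $\tau=\ln s$. We can write

$$
F_1=G\Big(\ln\frac{e^\tau+a}{\kappa}\Big),\qquad G(\theta):=(\phi^{-1}(e^\theta))^\alpha .
$$

Here $G(\theta)=e^{\alpha\theta}$ for $\theta\le0$ and $G(\theta)=\theta^\alpha$ for $\theta\ge2$. The argument of $G$ is at most $L$ and has bounded derivatives in $\tau$. Hence each $\tau$-derivative of $F_1$ is $O(L^m)$. Each $\tau$-derivative of $wp(s+a)$ is $O(1)$. On the other hand, for some $c>0$,

$$
\frac{dF_0}{d\tau}=\alpha L^{m+1}(\tau-\ln2)^{\alpha-1}\ge cL^{m+1/2}.
$$

So for large $L$ we have $F_2\ge1$ and $dF_2/d\tau\ge1$ on this range, and each $\tau$-derivative of $F_2$ is $L^{O(1)}$.

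We may therefore define $\beta_2$ by $F_2(\beta_2(t))=t^\alpha$ for $0<t\le t_2$, where

$$
t_2:=F_2(S)^{1/\alpha}\le F_0(S)^{1/\alpha}\le L^{2m+3}.
$$

Where $\beta_2\le4$, this gives $\beta_2(t)=2\exp(tL^{-(m+1)/\alpha})$. We use the same formula for $t\le0$. Where $\beta_2\ge3$, we have $1\le t\le L^{2m+3}$, and the inverse function rule bounds each derivative of $\ln\beta_2$ by $L^{O(1)}$. Since $\beta_2\le S$, property (1) follows. The case $w=0$ is the same with $F_2=F_0$. ■

**Lemma 3.2** *Let $L$ be large and $r:=L^{-3}$. There are $v>0$ and a function $U$, both independent of $(w,a)$, with the following property. For every admissible $(w,a)$ there is $h_{w,a}\in C_c^\infty(B(0,2r))$ such that*

$$
|\{z\in M\cap B(0,2r):h_{w,a}(z)>t\}|=U(t)+v\,w\,p(S/2+a-t),\qquad t\in\mathbb R.\tag{3.3}
$$

*The function $h_{w,a}$ and each of its derivatives are bounded by $SL^{O(1)}$. Its maximum on $M$ is $S/2+a$ if $w>0$, and $S/2-2$ if $w=0$.*

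**Proof.** Let $z^1,z^2:=(\pm r,0,\dots,0)$ and $Q_i(z):=8L^{2m+3}r^{-2}q(z-z^i)$. The set $\{z\in M:Q_i(z)\le t_i\}$ lies in $B(z^i,r/2)$. By (3.1), $|\{z\in M:Q_i<t\}|=vt^\alpha$ for $t\ge0$, with the same $v$ for both indices.

Take cutoffs $\omega_i\in C_c^\infty(B(z^i,r))$ equal to 1 on $B(z^i,r/2)$, with derivatives bounded by $L^{O(1)}$. Fix a smooth nonincreasing function $\Theta$ with $\Theta(t)=\frac12-t$ for $t\le\frac14$ and $\Theta(t)=0$ for $t\ge\frac34$. Set

$$
h_{w,a}:=\sum_i\omega_i\,S\,\Theta\big(\beta_i(Q_i)/S\big).
$$

The $i$th term is taken to be zero where $Q_i>t_i$, and the first term is omitted if $w=0$. Smoothness, the derivative bounds and the value of the maximum follow from Lemma 3.1(1).

For $t\ge0$, the inequality $S\Theta(s/S)>t$ is equivalent to $s<s(t)$ for a number $s(t)\le3S/4$. By (3.2), the left side of (3.3) equals

$$
vF_0(s(t))+v\,w\,p(s(t)+a).
$$

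If $t\ge S/4$, then $s(t)=S/2-t$. If $0\le t<S/4$, both $p(s(t)+a)$ and $p(S/2+a-t)$ vanish. For $t<0$, the left side is $|M\cap B(0,2r)|$ and $p(S/2+a-t)=0$. This proves (3.3). ■

**Theorem 3.1**

(1) *If $Y$ has a face of dimension $d\ge1$, there is $g\in\mathcal G^\infty$ with $n=2$ such that*

$$
\liminf_{\rho\to\infty}\frac{\rho\,e_g(\rho)}{\ln\rho}\ge m-\frac d2 .
$$

(2) *For every compact $Y$ with nonempty interior, there is $g\in\mathcal G^1$ with $n=2$ for which this lower limit is at least $m$.*

**Proof.** We first prove (1). All functions of $y$ below are constructed in a fixed compact part of the chart and extended by zero.

*Step 1. A halving process.* Put $N:=\lfloor(S/10)^\alpha\rfloor$ and $T:=\lceil L^2\rceil$. Start with $N_0(0)=N$ and $N_0(k)=0$ for the other integers $k$. Define

$$
N_j^{1}(k)=N_j^{-1}(k):=\lfloor N_j(k)/2\rfloor,\qquad N_j^0(k):=N_j(k)-2N_j^1(k),
$$
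$$
N_{j+1}(k):=\sum_{i=-1}^1N_j^i(k-i)=\sum_{i=-1}^1N_j^i(k+i).\tag{3.4}
$$

The numbers $N_j(k)$ are nonnegative integers, sum to $N$ over $k$, and vanish for $|k|>j$. Moreover,

$$
N_{j+1}(k)\ge\tfrac12\big(N_j(k-1)+N_j(k+1)\big)-1 .
$$

By induction $N_j(k)\ge NP_j(k)-j$, where $P_j$ is the distribution of the simple random walk after $j$ steps.

Let $k_*$ be the largest integer of the same parity as $T$ with $k_*^2\le2T(\ln N-\sqrt L)$. Then

$$
\frac{k_*^2}{2T}=(\alpha+o(1))L,\qquad \frac{k_*^4}{T^3}=O(1).\tag{3.5}
$$

The standard entropy bound for binomial coefficients gives $P_T(k_*)\ge(T+1)^{-1}e^{-TI(k_*/T)}$, where

$$
I(\theta)=\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)}\le\frac{\theta^2}2+\theta^4,\qquad|\theta|\le1 .
$$

Thus $NP_T(k_*)\ge\exp(\sqrt L-O(\ln L))>T$ for large $L$. It follows that $N_T(k_*)\ge1$.

*Step 2. Equimeasurable functions.* Choose three balls $B_{-1},B_0,B_1$ centred on the first axis, with disjoint closures inside the chart. Choose a smooth function $u$, compactly supported in the chart, with $|u|\le1$ and $u=i$ on $B_i$. These choices do not depend on $L$.

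For large $L$, each $B_i$ contains disjoint balls $B_{i,k}$, $|k|\le T$, of radius $2L^{-3}$ centred on the first axis. Put

$$
\delta:=\frac{k_*}{Te^{L}},\qquad s_0:=2T\delta,\qquad A:=\frac{s_0S}2 .
$$

For integers $0\le j\le T$ and $|\ell|\le j$, define $H_{j,\ell}$ on $B_{i,k}$ as the translate of $s_0h_{w,a}$, with the admissible parameters

$$
w=N_j^i(k)S^{-\alpha},\qquad a=\frac{k-i\ell}{2T}.
$$

Let $H_{j,\ell}$ vanish outside these balls. Since $s_0S=2k_*e^{-\sqrt L}$, this function and each of its derivatives are bounded by

$$
e^{-\sqrt L}L^{O(1)}.\tag{3.6}
$$

For any integer $\ell'$, summing (3.3) over the balls gives

$$
|\{y\in Y:H_{j,\ell}+\ell'\delta u>t\}|
=U_{\ell'}(t)+\frac v{S^\alpha}\sum_{i,k}N_j^i(k)\,
p\Big(\frac{A+(k+i(\ell'-\ell))\delta-t}{s_0}\Big).
$$

Here $U_{\ell'}$ includes the contribution from outside the balls, and it does not depend on $j$ or $\ell$.

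For $\ell'=\ell$ the sum is $\sum_kN_j(k)\,p((A+k\delta-t)/s_0)$. For $\ell'=\ell\pm1$, by (3.4), it is the same expression with $N_{j+1}$ in place of $N_j$. Hence for $j<T$,

$$
H_{j,\ell}+(\ell\pm1)\delta u\quad\text{and}\quad H_{j+1,\ell\pm1}+(\ell\pm1)\delta u\quad\text{are equimeasurable.}\tag{3.7}
$$

By Lemma 3.2 and $N_T(k_*)\ge1$, we also have

$$
\max_YH_{0,0}=A,\qquad\max_Y(H_{T,\ell}+\ell\delta u)\ge A+k_*\delta\quad\text{for all }|\ell|\le T.\tag{3.8}
$$

*Step 3. One constraint for all scales.* Let $L$ range over the square roots of the sufficiently large integers. List all the functions $H_{j,\ell}$, in order of increasing $L$, as $H^{(2)},H^{(3)},\dots$. There are $O(L^6)$ functions up to scale $L$. By (3.6), $H^{(\nu)}$ and each of its derivatives tend to zero faster than every power of $1/\nu$.

Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$, and set

$$
H(x_1,y):=\sum_\nu\zeta\big(4\nu^2(x_1-1/\nu)\big)H^{(\nu)}(y).
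$$

The terms have disjoint supports in $x_1$, and the series converges uniformly with all derivatives. So $H$ is $C^\infty$ and $H(1/\nu,\cdot)=H^{(\nu)}$. After discarding the terms of finitely many scales, we have $|\partial H/\partial x_1|\le x_1/2$ for $x_1\ge0$. Define

$$
g(x,y):=H(x_1,y)+(1-x_1^2)\,x_2\,u(y),\qquad X:=[0,1]\times[-\tfrac14,\tfrac14].
$$

On $X\times Y$ we have $\|\nabla_xg\|^2\le x_1^2+(1-x_1^2)^2\le1$. Thus $g\in\mathcal G^\infty$.

*Step 4. The error of an arbitrary $W$.* Let $\rho$ be large, and let $W$ be of integral type with $\operatorname{Lip}(\nabla W)\le\rho$. Choose the first scale $L$ with $e^L\ge\rho$, so that $e^L/\rho\to1$.

If $H_{j,\ell}=H^{(\nu)}$ at this scale, put $\lambda_{j,\ell}:=1-\nu^{-2}$ and

$$
x^{j,\ell}(\ell'):=\big(1/\nu,\ \ell'\delta/\lambda_{j,\ell}\big),\qquad|\ell'|\le T .
$$

These points lie in $X$, and $g(x^{j,\ell}(\ell'),\cdot)=H_{j,\ell}+\ell'\delta u$. The least of the numbers $\lambda_{j,\ell}$, denoted by $\lambda$, tends to 1 as $\rho\to\infty$.

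Write $W_{j,\ell}:=W(x^{j,\ell}(\ell))$. By (3.7) and Definition 2.1, $W(x^{j,\ell}(\ell\pm1))=W_{j+1,\ell\pm1}$. The Lipschitz bound in the direction $x_2$ therefore gives

$$
\tfrac12\big(W_{j+1,\ell+1}+W_{j+1,\ell-1}\big)\le W_{j,\ell}+\frac{e^L\delta^2}{2\lambda^2}.
$$

Choosing the smaller value at each step, we find $\ell$ with $W_{T,\ell}\le W_{0,0}+Te^L\delta^2/(2\lambda^2)$. By (3.8), $V$ increases by at least $k_*\delta$ between the same two points. Together with (3.5), this yields

$$
E(W)\ge k_*\delta-\frac{Te^L\delta^2}{2\lambda^2}
=\frac{k_*^2}{Te^L}\Big(1-\frac1{2\lambda^2}\Big)
=(\alpha+o(1))\frac{\ln\rho}{\rho}.
$$

The right side does not depend on $W$, so (1) follows.

For (2), work near an interior point with $M=\mathbb R^m$. At scale $L$ use

$$
q(z):=\|z\|^{1+1/L},\qquad\alpha:=\frac{mL}{L+1}.
$$

Then (3.1) holds, and $q$ is $C^1$ with $\|\nabla q\|\le2$ on the unit ball. Lemma 3.1 is unchanged. The proof of Lemma 3.2 now gives $C^1$ functions, with the stated bounds for derivatives of order at most one. In Step 3 the series converges with every derivative that involves at most one differentiation in $y$, so $g\in\mathcal G^1$. The other steps are unchanged, and $\alpha\to m$. ■

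The theorem remains true if Lebesgue measure is given a fixed positive $C^\infty$ density. Indeed, replacing the first chart coordinate by the integral of the density along that coordinate removes the density and preserves $M$.

## 4 Polytopes and the optimal constants

On a polytope, Theorem 3.1(1) gives $m-\frac12$, while $\gamma_\rho$ has coefficient $m$. We show that the extra loss of $\gamma_\rho$ occurs only when all nearly maximal points are close to vertices. The distribution then reveals the values at those vertices, with certain weights. It does not reveal how many vertices share a value. We therefore need a smooth maximum of weighted numbers that is unchanged when equal numbers are merged.

In the next lemma $\delta_a$ denotes the unit mass at $a$, and the numbers $a_i$ need not be distinct.

**Lemma 4.1** *For every $J\ge1$ there are $R\ge0$ and a real function $\psi$ on the measures $\mu=\sum_{i=1}^ke^{b_i}\delta_{a_i}$, $1\le k\le J$, such that:*

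(a) *$|\psi(\mu)-\max_ia_i|\le R$;*

(b) *deleting a term with $a_i<\max_ja_j-R$ does not change $\psi(\mu)$;*

(c) *for each $k\le J$, the function $\psi_k(a,b):=\psi(\mu)$ has a bounded and Lipschitz gradient on $\mathbb R^{2k}$.*

**Proof.** Let $M_{ij}$ merge terms $i$ and $j$ into one term, with their total mass placed at their barycentre. Put $\Delta:=\max a_i-\min a_i$. In the variables $(a,b)$, the first and second derivatives of $M_{ij}$ are bounded wherever $\Delta$ is bounded. We use induction on $J$ with the additional assertion

(d) $\psi_k$ and $\psi_{k-1}\circ M_{ij}$ have equal values and gradients where $a_i=a_j$.

For $J=1$, take $\psi_1=a_1$ and $R=0$. Suppose that (a)–(d) hold for at most $J-1$ terms, with constant $R$. Put $\phi_{ij}:=\psi_{J-1}\circ M_{ij}$. We construct $\psi_J$ on two overlapping regions.

On $\{\Delta>R\}$, call a term *low* if $a_i<\max_ja_j-R$. Define $\psi'$ by deleting a low term and applying $\psi_{J-1}$. By (b), the choice of term is irrelevant. Locally we can delete a fixed term, so $\nabla\psi'$ is bounded and locally Lipschitz with a uniform constant.

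The function $\psi'$ satisfies (d). If a term other than $i,j$ is low, delete it and use the induction hypothesis. Otherwise both tied terms are low, and $\psi'=\phi_{ij}$ near the point by (b).

Next consider the convex set $P:=\{\Delta<R'\}$, where $R':=2J(R+1)$. Put $d_{ij}:=|a_i-a_j|$. For two different pairs, $\phi_{ij}$ and $\phi_{kl}$ have equal values and gradients where $d_{ij}=d_{kl}=0$. Indeed, by (d), both agree to first order with $\psi_{J-2}$ composed with the two mergers, and the order of merging is irrelevant. From any point of $P$ we reach this set, within $P$, by averaging the coordinates concerned. Taylor's formula gives

$$
|\phi_{ij}-\phi_{kl}|\le C(d_{ij}+d_{kl})^2,\qquad
\|\nabla\phi_{ij}-\nabla\phi_{kl}\|\le C(d_{ij}+d_{kl}).\tag{4.1}
$$

Where the $a_i$ are distinct, we use Shepard's weights [11] and define

$$
\theta_{ij}:=\frac{d_{ij}^{-2}}{\sum_{k<l}d_{kl}^{-2}},\qquad\psi'':=\sum_{i<j}\theta_{ij}\phi_{ij}.
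$$

At a given point, let $d=d_{kl}$ be the smallest distance. Then

$$
\theta_{ij}\le d^2/d_{ij}^2,\qquad\|\nabla\theta_{ij}\|\le C\theta_{ij}/d,\qquad\|\nabla^2\theta_{ij}\|\le C\theta_{ij}/d^2.
$$

Apply these bounds and (4.1) to $\psi''-\phi_{kl}=\sum\theta_{ij}(\phi_{ij}-\phi_{kl})$. This difference is $O(d^2)$, its gradient is $O(d)$, and the local Lipschitz constant of its gradient is $O(1)$. Consequently $\psi''$ extends to a $C^1$ function on $P$ that satisfies (d). Its gradient is bounded. It is Lipschitz on each of the convex pieces cut out by the hyperplanes $a_i=a_j$, and hence on $P$.

Finally, put $\Sigma:=\sum_{i<j}d_{ij}^2$. Let $\eta\in[0,1]$ be a smooth function of $\Sigma$ that equals 1 for $\Sigma\le J^2(R+1)^2$ and 0 for $\Sigma\ge2J^2(R+1)^2$. Then $\eta=1$ where $\Delta\le R+1$, and $\eta$ is supported in $P$. Set

$$
\psi_J:=\eta\psi''+(1-\eta)\psi'.
$$

This function is symmetric in the terms and satisfies (d), so it depends only on the measure. Both $\psi'$ and $\psi''$ are within $R+R'$ of $\max a_i$. This gives (a) with the constant $R+R'$, and (c) follows by the product rule. If a term lies more than $R+R'$ below the maximum, then $\eta=0$, which gives (b). ■

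**Theorem 4.1** *Let $Y$ be a polytope and $g\in\mathcal G^\infty$. For all large $\rho$ there is a $C^1$ function $W_\rho$ of integral type such that*

$$
\operatorname{Lip}(\nabla W_\rho)\le\rho+O\Big(\frac\rho{\sqrt{\ln\rho}}\Big),\qquad
E(W_\rho)\le\Big(m-\frac12\Big)\frac{\ln\rho}\rho+O\Big(\frac{\sqrt{\ln\rho}}\rho\Big).
$$

**Proof.** Apply Lemma 4.1 with $J$ equal to the number of vertices. Put

$$
\sigma:=\frac{\sqrt{\ln\rho}}\rho,\qquad
\Gamma:=\gamma_\rho+\Big(m-\frac12\Big)\frac{\ln\rho}\rho+(2R+3)\sigma,
$$
$$
\Omega:=\{x\in X:\Gamma(x)<V(x)+(R+1)\sigma\}.
$$

For $x\in\Omega$, call $y\in Y$ *high* if $g(x,y)\ge V(x)-(R+1)\sigma$. All estimates below are uniform in $x$.

*Step 1. High points are close to vertices.* We claim that if $y$ is high, $\|\theta\|=1$ and $y+\rho^{-1/2}\theta\in Y$, then

$$
\nabla_yg(x,y)^T\theta\le-\sqrt\sigma.\tag{4.2}
$$

Suppose not, and let $I$ be the segment from $y$ to $y+\rho^{-1/2}\theta$. Since $\sqrt{\sigma/\rho}$ and $1/\rho$ are $o(\sigma)$, we have $g(x,\cdot)\ge g(x,y)-o(\sigma)$ on the set $(1-\rho^{-1})I+\rho^{-1}Y\subset Y$. Its measure is at least $c\rho^{-(m-1/2)}$. By (2.2), $\Gamma(x)\ge V(x)+(R+2-o(1))\sigma$, which contradicts $x\in\Omega$.

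There is a constant $C_0$ such that each $y\in Y$ at distance at least $C_0\rho^{-1/2}$ from every vertex is the midpoint of a segment in $Y$ of length $2\rho^{-1/2}$. To see this, write $y$ as a convex combination of vertices. The second largest coefficient is at least $C_0\rho^{-1/2}/(J\operatorname{diam}Y)$. This amount can be transferred in either direction between the two vertices with the largest coefficients.

Inequality (4.2) cannot hold for both $\theta$ and $-\theta$. So every high point $y$ lies in $B(z,C_0\rho^{-1/2})$ for some vertex $z$. Let $\Theta_z$ be the set of unit vectors in the tangent cone of $Y$ at $z$. For large $\rho$, (4.2) applies at $y$ to all $\theta\in\Theta_z$. Since $\rho^{-1/2}=o(\sqrt\sigma)$, we obtain

$$
\nabla_yg(x,z+r\theta)^T\theta\le-\tfrac12\sqrt\sigma,\qquad\theta\in\Theta_z,\quad0\le r\le C_0\rho^{-1/2}.\tag{4.3}
$$

In particular $z$ is high, and $V(x)$ is attained at a vertex.

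*Step 2. The distribution determines the weighted vertex values.* Put $a_z(x):=g(x,z)$. Let $z$ be a high vertex and $V(x)-(R+1)\sigma<t\le a_z$. By Step 1, the equation $g(x,z+r\theta)=t$ has a unique solution $r_z(t,\theta)\in[0,C_0\rho^{-1/2})$. By the implicit function theorem, this solution is smooth in $t$ up to $a_z$. In polar coordinates, for $t>V(x)-(R+1)\sigma$,

$$
D_x(t)=\sum_{z:\,a_z>t}\frac1m\int_{\Theta_z}r_z(t,\theta)^m\,d\theta,
$$

where $d\theta$ is counting measure if $m=1$. As $t\uparrow a_z$, the $m$th derivative of the term belonging to $z$ tends to $(-1)^mm!\,w_z$, where

$$
w_z(x):=\frac1m\int_{\Theta_z}\big(-\nabla_yg(x,z)^T\theta\big)^{-m}d\theta>0 .
$$

The function $D_x$ determines $V(x)$ and $\Gamma(x)$, and hence whether $x\in\Omega$. For $x\in\Omega$, the jumps of its $m$th derivative determine the measure

$$
\mu_x:=\sum_{z:\ a_z>V(x)-(R+1)\sigma}w_z\,\delta_{a_z/\sigma}.
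$$

So $D_x$ also determines $\Psi(x):=\sigma\psi(\mu_x)$. By Lemma 4.1(a), $|\Psi-V|\le R\sigma$ on $\Omega$.

Near a point of $\Omega$, the vertices present in $\mu_x$ remain present, and any new ones can be deleted by Lemma 4.1(b). Locally, therefore,

$$
\Psi=\sigma\psi_k\big((a_z/\sigma)_z,(\ln w_z)_z\big)
$$

with a fixed set of vertices. By (4.3), $\nabla\ln w_z=O(\sigma^{-1/2})$ and $\nabla^2\ln w_z=O(\sigma^{-1})$. Lemma 4.1(c) shows that $\nabla\Psi$ is $O(1)$ and locally Lipschitz with constant $O(1/\sigma)$.

*Step 3. Combining the two functions.* Fix a smooth convex function $\varphi$ with $\varphi(t)=t_+$ for $|t|\ge\frac12$. Define

$$
W_\rho:=\begin{cases}\Gamma+\sigma\varphi\big((\Psi-\Gamma)/\sigma\big)&\text{on }\Omega,\\ \Gamma&\text{on }X\setminus\Omega.\end{cases}
$$

By Step 2, this function is of integral type. It equals $\Gamma$ wherever $\Gamma>V+(R+\frac12)\sigma$, which is a neighbourhood of $X\setminus\Omega$ in $X$. So it is $C^1$. On $\Omega$,

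$$
\nabla W_\rho=(1-\varphi')\nabla\Gamma+\varphi'\nabla\Psi,\qquad0\le\varphi'\le1 .
$$

Proposition 2.1 and Step 2 give the local Lipschitz constant $\rho+O(1/\sigma)$. This bound is global because $X$ is convex.

On $\Omega$ we have $W_\rho=\max\{\Gamma,\Psi\}+O(\sigma)=V+O(\sigma)$. Outside $\Omega$, (2.1) gives $0\le W_\rho-V\le(m-\frac12)\ln\rho/\rho+O(\sigma)$. ■

The formula that produces $W_\rho(x)$ from $D_x$ depends only on $Y$ and $\rho$. We can now state the main result. For $k\in\{1,\infty\}$, let

$$
c_k(Y):=\sup_{g\in\mathcal G^k}\ \limsup_{\rho\to\infty}\frac{\rho\,e_g(\rho)}{\ln\rho}.
$$

**Theorem 4.2**

(1) *If $Y$ is a smooth body or a polytope, then $c_1(Y)=m$.*

(2) *If $Y$ is a smooth body and $m\ge2$, then $c_\infty(Y)=(m+1)/2$.*

(3) *If $Y$ is a polytope, then $c_\infty(Y)=m-\frac12$.*

*In each case there is $g\in\mathcal G^k$ with $n=2$ such that $e_g(\rho)=(c_k(Y)+o(1))\ln\rho/\rho$.*

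**Proof.** Theorem 3.1 gives the lower bounds and the constraints $g$, with $d=m-1$ in (2) and $d=1$ in (3). Proposition 2.1 and Theorem 4.1 give the upper bounds. In each we use a parameter $(1-o(1))\rho$, chosen so that the Lipschitz constant is at most $\rho$. ■

Inverting the asymptotic formula gives the cost of a safe approximation of (SIP).

**Corollary 4.1** *For the constraints $g$ of Theorem 4.2, every $C^1$ function $W$ of integral type with $V\le W\le V+\varepsilon$ on $X$ satisfies*

$$
\operatorname{Lip}(\nabla W)\ge(c_k(Y)-o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)\qquad\text{as }\varepsilon\downarrow0 .
$$

## 5 Monotone smoothing functions and examples

The constraints of Section 3 are not analytic. Under a natural order condition on $W$, the logarithm is already forced by polynomial constraints that are linear in $x$.

**Definition 5.1** *A function $W:X\to\mathbb R$ is monotone if $D_x\le D_{x'}$ implies $W(x)\le W(x')$.*

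Monotone functions are of integral type. They include $\gamma_\rho$ and every finite-valued function $\inf_t\{t+\int_Y\phi(g(x,y)-t)\,dy\}$ with $\phi$ nondecreasing. The next proof combines symmetry with a geometric chain of points, as does the argument for finite maxima in [10].

**Proposition 5.1** *Let $Y=[-1,1]$ and $X=[-1,1]^3$. Let*

$$
g(x,y)=x_1+x_2y-x_3b(y),
$$

*where $b$ is continuous and even, and $1-|y|\le b(y)\le\Lambda(1-|y|)$ on $Y$. If $W$ is monotone and $\partial W/\partial x_2$ is $\rho$-Lipschitz in $x_2$, with $\rho\ge2$, then*

$$
E(W)\ge\frac1{2\rho}\Big\lfloor\frac{\ln(\rho/2)}{\ln(2\Lambda)}\Big\rfloor.\tag{5.1}
$$

**Proof.** Let $T$ be the integer in (5.1). Put $\delta:=1/\rho$, $\kappa_0:=0$ and $\kappa_{j+1}:=2(\Lambda\kappa_j+\delta)$. Then $\kappa_j\le2\delta(2\Lambda)^j\le1$ for $j\le T$. The points $x^j:=(j\delta,0,\kappa_j)$ lie in $X$, and $V(x^j)=j\delta$.

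For $j<T$, let $x^j_\pm:=(j\delta,\pm\delta,\kappa_j)$. Since $b$ is even, $W(x^j_+)=W(x^j_-)$. Hence $W(x^j_+)\le W(x^j)+\rho\delta^2/2$. Moreover,

$$
g(x^j_+,y)\ge(j+1)\delta-\tfrac12\kappa_{j+1}(1-y),\qquad
g(x^{j+1},y)\le(j+1)\delta-\kappa_{j+1}(1-|y|).
$$

The two right sides are equimeasurable, so $W(x^{j+1})\le W(x^j_+)$. Thus $W-V$ decreases by at least $\delta-\rho\delta^2/2=1/(2\rho)$ from $x^j$ to $x^{j+1}$. Summing over $j<T$ proves (5.1). ■

**Example 5.1** Take $b(y)=1-y^2$ and $\Lambda=2$. The constraint says that a quadratic polynomial is nonpositive on $[-1,1]$. Every monotone $W$ with $\operatorname{Lip}(\nabla W)\le\rho$ satisfies

$$
E(W)\ge\Big(\frac1{2\ln4}-o(1)\Big)\frac{\ln\rho}\rho .
$$

**Example 5.2** Take $b(y)=(1-y^2)(1-y^2/2)$. With $t=|y|<1$, the quotient $b(y)/(1-|y|)$ equals

$$
1+t-\tfrac12t^2-\tfrac12t^3=1+\tfrac12t(1-t)(2+t)\ge1 .
$$

Since $t^3\ge\frac34t-\frac14$, it is at most $\frac98+\frac58t-\frac12t^2\le\frac{169}{128}<\frac43$. So we may take $\Lambda=\frac43$.

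To normalize the gradient, substitute $(\epsilon x_1,\lambda x_2,\epsilon x_3)$ for $x$, where $\lambda^2=1-3\epsilon^2$, and rescale $X$ accordingly. The resulting constraint belongs to $\mathcal G^\infty$. By (5.1), every monotone $W$ with $\operatorname{Lip}(\nabla W)\le\rho$ satisfies

$$
E(W)\ge\Big(\frac{\lambda^2}{2\ln(8/3)}-o(1)\Big)\frac{\ln\rho}\rho .
$$

Because $8/3<e$, this coefficient exceeds $\frac12$ for small $\epsilon$. The optimal constant of Theorem 4.2(3) on an interval therefore cannot be attained by monotone functions.

We have not determined the best constant for monotone functions with $C^\infty$ data on polytopes. We also leave open whether an analytic constraint can force the logarithm for all functions of integral type.
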